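# APPROXIMATE FITTING AND OVERFITTING OF TWO-LAYER RELU NETWORKS ON SPHERICAL INPUTS NEAR THE PARAMETER COUNT, WITH EXTENSIONS TO PERTURBED INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural tangent kernel (NTK) analyses of ReLU networks at standard initialization require many more parameters than samples. We study a two-layer ReLU network with $m$ neurons and fixed output signs, trained on $n$ inputs drawn uniformly from the unit sphere of $\mathbb R^d$. We assume that $m$ is polynomial in $d$ and that $d\,\mathrm{polylog}(d)\le n\le md/\mathrm{polylog}(d)$.

We prove that gradient flow on the squared loss, from standard Gaussian initialization, reaches mean absolute training error $o(1)$ for all bounded labels simultaneously. The number of parameters is optimal up to logarithms. The guarantee extends to Gaussian perturbations of other initializations, even data-dependent ones, under conditions on row norms, saturation and the initial residual.

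We also prove that, at constant initialization scale, the flow reaches a generalization gap of constant order throughout this range. This holds for every label distribution with bounded second moment, even when all labels are zero. We do not prove convergence to zero loss, and for gradient descent we give no quantitative step size.

## 1 INTRODUCTION

Why do networks with more parameters than samples fit their data, and when do they generalize? The NTK (Jacot et al., 2018) answers both questions for very wide networks, whose tangent Gram matrix barely changes during training (Du et al., 2019). Arora et al. (2019) used it to bound the test error by a complexity measure of the data, under a vanishing initialization scale $\kappa$. A recent manuscript (Anonymous, n.d.) asks what survives at the practical scale $\kappa=\Theta(1)$ and at arbitrary initialization. Its bounds need a width that is a high power of $n$.

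The natural boundary for both questions is $md\approx n$, where $md$ is the number of trained parameters. For ReLU networks with random inputs and standard initialization, Oymak & Soltanolkotabi (2020) need $md\gtrsim n^4/d^2$. The published results we know near the boundary change the problem. Daniely (2020) memorizes most labels using duplicated neurons with large, cancelling output weights. Montanari & Zhong (2022) analyze the kernel at initialization and the linearized model. Bombari et al. (2022) train smooth deep networks from a specially designed initialization.

For uniform spherical inputs, fixed output signs and polynomial width, we analyze the unmodified gradient flow to within logarithmic factors of this boundary.

- (a) (Training error) With $md\ge n\,\mathrm{polylog}(d)$, the flow approximately fits all bounded labels (Theorem 2.1). The scale $\kappa$ may be as small as $\sqrt{n/(md)}\,\mathrm{polylog}(d)$.
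- (b) (Generalization error) At constant $\kappa$, the same flow reaches a constant generalization gap, however simple the labels are (Theorem 2.2). For zero labels, $n\approx md$ is the threshold at which this gap disappears.
- (c) (Other initializations) Result (a) extends to Gaussian perturbations of initializations that satisfy two explicit conditions, provided the initial residual is not too large (Theorem 3.2).

Zhang et al. (2020) observed that the random initial function harms generalization. Chen et al. (2024) proved a curse of dimensionality for sufficiently wide networks in fixed dimension. Result (b) locates the sample size at which the resulting overfitting ends at finite width.

Our proof does not show that the Gram matrix stays near its initial value. It shows that degenerate neurons are exponentially rare, and then that rare sets of low algebraic degree are far from a Gaussian point. Tsipory et al. (2026) also transfer exponentially likely properties from initialization to training, but they use Langevin noise to do so.

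**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $B(w,r)$ for a closed ball, and $\gamma_\mu$ for $\mathcal N(\mu,I_d)$. Fix $\alpha\ge1$. Positive constants $C,c$ depend only on $\alpha$ and may change between occurrences. Where $c$ denotes a vector, this is stated. Throughout, $d\ge3$, $\delta\in(0,1/2]$ and $\Lambda=\delta^{-1}\log d$.

## 2 TRAINING/GENERALIZATION ERROR NEAR THE PARAMETER COUNT

### 2.1 PRELIMINARY: MODEL AND DYNAMICS

The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere. With $\sigma(z)=\max(z,0)$ and fixed $a_r\in\{\pm1\}$, let

$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad u_i=f_W(x_i),\qquad L(W)=\tfrac12\|y-u\|^2 .$$

In this section the $w_r(0)$ are independent $\mathcal N(0,\kappa^2I_d)$ vectors, independent of the inputs.

A matrix $S\in[0,1]^{m\times n}$ is *compatible* with $W$ if $S_{ri}=1$ when $w_r^\top x_i>0$ and $S_{ri}=0$ when $w_r^\top x_i<0$. Its Gram matrix is

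$$H_{ij}=\frac{x_i^\top x_j}{m}\sum_r S_{ri}S_{rj}.$$

A *gradient flow* is a locally absolutely continuous curve that satisfies, for almost every $t$ and some compatible $S(t)$,

$$\dot w_r=\frac{a_r}{\sqrt m}\sum_i(y_i-u_i)S_{ri}x_i. \tag{1}$$

Gradient descent (GD) is the Euler scheme for Eq. 1 with step size $\eta$. Our size assumption is

$$m\le d^\alpha,\qquad \min\{d,\ n/d,\ md/n\}\ge\Lambda^{C}. \tag{2}$$

### 2.2 TRAINING ERROR BOUND

**Theorem 2.1.** *There is $C$ such that, under Eq. 2, the following holds with probability at least $1-1/d$ over the inputs and $W(0)$. For any signs and any labels with $y\ne u(0)$, put*

$$T_*=\frac{\kappa^2md}{\Lambda^C\|y-u(0)\|^2}.$$

*Every gradient flow satisfies*

$$\frac1n\|y-u(t)\|_1\le\delta\,\frac{\|y-u(0)\|}{\sqrt n} \tag{3}$$

*for all $t\in[0,T_*]$ outside a set of measure at most $\delta^{-C}$. If $T_*\ge2\delta^{-C}$, then for all sufficiently small $\eta$, some GD iterate $k\le2\delta^{-C}/\eta$ satisfies Eq. 3 with $2\delta$ in place of $\delta$.*

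With independent uniform signs, $\mathbb E\|u(0)\|^2=\kappa^2n/2$. So, with probability at least $0.9$, all labels in $[-1,1]$ are fitted to mean absolute error $O(\delta)$ whenever Eq. 2 holds and $\Lambda^{C}n/(md)\le\kappa^2\le1$, for a larger $C$.

**Remark (size).** The network realizes at most $\exp(Cmd\log(mn))$ sign patterns on $n$ points (Bartlett et al., 2019). Reaching error $1/4$ on every $\pm1$ labeling requires $e^{cn}$ patterns. Hence $md\ge cn/\log(mn)$ is necessary for any algorithm.

**Remark (scale).** Anonymous (n.d.) argues that the outputs cannot reach the labels when $\kappa=o(1)$. Theorem 2.1 shows that they can. Lemma 4 of that manuscript applies a bound for weights independent of the signs to the trained weights, which depend on the signs. We use none of its results.

### 2.3 GENERALIZATION ERROR BOUNDS

Now let $(x_i,y_i)$ be independent copies of a pair $(x,y)$. Let the signs be independent and uniform, with the signs, $W(0)$ and the sample mutually independent. Define

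$$\mathrm{gap}(W)=\mathbb E|f_W(x)-y|-\frac1n\sum_i|f_W(x_i)-y_i|.$$

**Theorem 2.2.** *Suppose $\mathbb Ey^2\le\alpha\kappa^2$, $d\ge C$ and $C\le m\le d^\alpha$. Each of the following holds with probability at least $0.9$.*

*(a) Every $W$ with $\|W-W(0)\|\le c\kappa\sqrt{md}$ has $\mathbb E(f_W(x)-y)^2\ge c\kappa^2$. The same lower bound holds along every gradient flow for $t\le c\,md/n$.*

*(b) If $d\log^Cd\le n\le md/\log^Cd$, then every gradient flow has a time $t\le C$ with $\mathrm{gap}(W(t))\ge c\kappa$.*

*(c) For any $n$, every $W$ with $\|W-W(0)\|\le4\kappa\sqrt{md}$ has $|\mathrm{gap}(W)|\le C\kappa\sqrt{md/n}$. If $y\equiv0$, this ball contains every gradient flow for all time.*

Thus, at constant $\kappa$ and within the range of (b), no bound on the gap that holds along the whole trajectory can tend to zero. This applies to linear and polynomial targets as much as to noise.

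## 3 EXTENSION TO PERTURBED INITIALIZATION

### 3.1 PROBLEM SETUP

Let $w_r(0)=\mu_r+\kappa g_r$. The centers $\mu_r$ may depend on the inputs in any way. The $g_r$ are independent standard Gaussian vectors drawn afterwards.

**Condition 1 (row norms).** $\|\mu_r\|\le\delta^{-\alpha}\kappa\sqrt d$ for all $r$.

**Condition 2 (no saturation).** For all but $\delta^2n/8$ indices $i$, at least $\delta^\alpha m$ neurons satisfy $|\mu_r^\top x_i|\le\kappa\sqrt{\alpha\log(1/\delta)}$.

Condition 1 allows a perturbation much smaller than the center. Condition 2 excludes initializations on which many inputs activate no neuron. Both hold for zero centers, and they hold more generally when the perturbation is comparable to the center.

**Proposition 3.1.** *Fix $R\ge1$ and $\alpha\ge16R^2$. Under Eq. 2, with probability at least $1-1/d$ over the inputs, all centers with $\max_r\|\mu_r\|\le R\kappa\sqrt d$ satisfy both conditions.*

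### 3.2 KERNEL AND TRAINING ERROR BOUNDS

**Theorem 3.1.** *There is $C$ such that, under Eq. 2, the following holds with probability at least $1-1/d$. If Conditions 1 and 2 hold, then for every $W$ with*

$$\|W-W(0)\|\le\kappa\sqrt{md}/\Lambda^C,$$

*every compatible $S$, and every vector $c\in\mathbb R^n$ with $\|c\|_1\ge\delta\sqrt n\|c\|$, we have $c^\top Hc\ge\delta^C\|c\|^2$.*

The radius is within a factor $\Lambda^C$ of the norm of the entire perturbation.

**Theorem 3.2.** *Theorem 2.1 holds for the initialization of Section 3.1, with its conclusion asserted whenever Conditions 1 and 2 hold.*

To prove Theorem 3.1, we split the ReLU derivative into a smooth part and a high-frequency part. For the smooth part, neurons with a small gradient are exponentially rare (Lemma 2). The smooth part is nearly a polynomial, so these neurons are also far from the initialization (Lemmas 1 and 3). The high-frequency part is small on the whole ball (Lemma 4).

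## 4 CONCLUSION

On spherical inputs and at polynomial width, a two-layer ReLU network approximately fits bounded labels with a nearly minimal number of parameters. At constant initialization scale, it overfits over the same range.

Theorem 3.1 does not cover residuals concentrated on a few samples, which is why we control the mean absolute error. Convergence to zero loss at this size, a polynomial step size, and more general input distributions are not settled here.

## REFERENCES

- Anonymous. Revised NTK analysis of optimization and generalization with its extensions to arbitrary initialization. Manuscript, n.d.
- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
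- S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
- P. Bürgisser, F. Cucker, M. Lotz. The probability that a small perturbation of a numerical analysis problem is difficult. arXiv:math/0610270, 2006.
- G. Chen, Y. Li, Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626, 2024.
- A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. NeurIPS, 2020.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. Annals of Probability, 2017.
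- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. arXiv:1210.3742, 2012.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Annals of Statistics, 2022.
- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. IEEE Journal on Selected Areas in Information Theory, 2020.
- M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Advances in Mathematics, 2008.
- M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
- Y. Zhang, Z.-Q. J. Xu, T. Luo, Z. Ma. A type of generalization error induced by initialization in deep neural networks. MSML, 2020.

# APPENDIX

## A PROOF OF THEOREM 3.1

### A.1 ADDITIONAL DEFINITIONS

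By scaling, take $\kappa=1$. Multiply each input by an independent $\chi_d/\sqrt d$ variable, which changes no activation. In this appendix, $x_i$ denotes the resulting $\mathcal N(0,I_d/d)$ vector. The matrix $X$ has rows $x_i$, and $X_I$ is its restriction to the rows in $I$. Set

$$\delta_1=\frac{\delta^{\alpha+2}}{16},\quad \rho=\delta^{C_1},\quad \omega=\Lambda^{C_2},\quad s=\lceil d\omega^{-12}\rceil,\quad \theta=\omega^{-11},\quad \varepsilon=\omega^{-24}.$$

The constant $C_1$ is fixed in Lemma 2. Neither it nor the constants $C$ in the estimates below depend on $C_2$. Choose $C_2$ so that these constants, $\log d$, $1/\rho$ and $1/\delta_1$ are all at most $\omega^{1/100}$. Then choose the exponent in Eq. 2 so that

$$\min\{d,\ n/d,\ md/n\}\ge\omega^{100}.$$

Note that $n\le d^{\alpha+1}$.

Write $x=(x',x'')$, where $x'$ consists of the first $\lceil d/2\rceil$ coordinates. Let $\mathcal G$ be the following event.

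- (G1) $\frac12\le\|x_i'\|\le\|x_i\|\le2$, and $|x_i'^\top x_j'|\le C\sqrt{\log d/d}$ for $i\ne j$.
- (G2) $\|X_I\|_{\rm op}\le1+C\sqrt{|I|\log d/d}$ for all $I$. If $|I|\le3s$, the singular values of $X_I$ lie in $[\frac12,2]$.
- (G3) For every unit $v$, at most $\delta_1n/2$ indices have $\sqrt d\,|v^\top x_i|>\sqrt{2\log(8/\delta_1)}$.

Gaussian tail and singular value bounds, with union bounds, give (G1) and (G2). The VC inequality for halfspaces gives (G3). Thus $\mathbb P(\mathcal G)\ge1-d^{-2}$.

Fix a real even Schwartz function $h$ whose Fourier transform is $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put

$$\varphi(z)=\int_{-\infty}^{\omega z}h,\qquad \psi(z)=\mathbb 1\{z>0\}-\varphi(z).$$

Then

$$|\varphi^{(j)}|\le C(2\omega)^j\ \ (j\ge0),\qquad |\psi(z)|\le C(1+\omega|z|)^{-2},\qquad \hat\psi=0\text{ on }[-\omega,\omega]. \tag{4}$$

For $c\in\mathbb R^n$, define $F_c(w)=\sum_ic_i\varphi(w^\top x_i)x_i$. Let $\mathrm{dist}_s(v)$ be the least distance from $v$ to the span of at most $s$ inputs. Let $\mathcal N$ be a fixed $(n\omega)^{-2}$-net of $\{\|c\|\le2\}$, with $\log|\mathcal N|\le Cn\log d$.

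Call a pair $(c,\mu)$ *live* if $\|\mu\|\le\delta^{-\alpha}\sqrt d$ and at least $\delta_1n$ indices satisfy

$$|c_i|\ge\frac{\delta}{5\sqrt n},\qquad |\mu^\top x_i|\le2\sqrt{\alpha\log(1/\delta)}. \tag{5}$$

### A.2 RARE SUBLEVEL SETS ARE FAR AWAY

The next proof combines the area formula with Bézout's theorem. This combination is familiar from bounds on tubes around varieties (Bürgisser et al., 2006; Lotz, 2012) and from polynomial anticoncentration (Kane, 2017).

**Lemma 1.** *Let $Q\ge0$ be a polynomial on $\mathbb R^d$ of degree at most $K\ge1$. Suppose $\|\nabla^2Q\|_{\rm op}\le M$ on $B(\mu,3\sqrt d)$, where $M\ge1$. If $1/d\le\theta\le1$ and $0<\varepsilon\le\theta^{3/2}/(CK)$, then*

$$\gamma_\mu\Big\{w\in B(\mu,2\sqrt d):\min_{B(w,\varepsilon\sqrt d)}Q\le1\Big\}\le e^{-\theta d}+(Cd^2M)^{\theta d}\,\gamma_\mu\{z\in B(\mu,3\sqrt d):Q(z)\le2\}.$$

*Proof.* Take $\mu=0$, $\lambda=\varepsilon^2d/2$ and $v=\lambda\nabla Q$. For $w$ in the left-hand set, let $z$ minimize $\frac12\|z-w\|^2+\lambda Q(z)$. The minimum is at most $2\lambda$. Hence $w=z+v(z)$, with $z$ in

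$$Z=\{z:\|z\|\le3\sqrt d,\ Q(z)\le2,\ \|v(z)\|\le2\varepsilon\sqrt d\}.$$

On $Z$, the Gaussian density at $z+v(z)$ is at most $e^{6\varepsilon d}\le e^{\theta d}$ times the density at $z$. Apply the area formula and expand $\det(I+Dv)$ into principal minors. The left-hand side is at most

$$e^{\theta d}\sum_{J\subseteq[d]}\int_Z|\det(Dv)_{JJ}|\,d\gamma_0 .$$

The terms with $|J|\le\theta d$ sum to at most $2(d^2M)^{\theta d}\gamma_0(Z)$.

For $|J|=j>\theta d$, fix the coordinates outside $J$ and bound the density of $z_J$ by $1$. By Sard's and Bézout's theorems, almost every value of $z_J\mapsto v_J$ has at most $K^j$ preimages. On $Z$, these values lie in a ball of radius $2\varepsilon\sqrt d$. By the area formula, the terms of size $j$ sum to at most

$$\binom dj K^j\Big(C\varepsilon\sqrt{d/j}\Big)^j\le\big(CK\varepsilon(d/j)^{3/2}\big)^j\le e^{-3j}.$$

Summing over $j$ completes the proof. ∎

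### A.3 SMALL GRADIENTS ARE EXPONENTIALLY RARE

**Lemma 2.** *Outside an event of probability $d^{-2}$, the following holds on $\mathcal G$. For every live $(c,\mu)$ with $c\in\mathcal N$,*

$$\gamma_\mu\{w\in B(\mu,3\sqrt d):\mathrm{dist}_{3s}(F_c(w))\le\rho\}\le e^{-d\omega^{-3}/5}.$$

*Proof.* First fix $c$ and $\mu$. Let $A$ be the displayed set with the radius enlarged to $4\sqrt d$. Let $\mathcal E$ be the event that $\mathcal G$ holds and the pair is live, with the last bound in Eq. 5 increased by $2$. For $q=\lceil n\omega^4/d\rceil\le\delta_1n/4$, we prove

$$\mathbb E\big[\mathbb 1_{\mathcal E}\,\gamma_\mu(A)^q\big]\le e^{-qd\omega^{-3}/2}. \tag{6}$$

*Step 1: sparse corrections.* On $\mathcal G$ we have $\|F_c\|\le C\sqrt n$. By (G2), each $w\in A$ has $\|F_c(w)-X^\top b\|\le2\rho$ for some $b\in\mathcal B$. Here $\mathcal B$ is a fixed net of the $3s$-sparse vectors of norm at most $C\sqrt n$, with $\log|\mathcal B|\le Cs\log d$.

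*Step 2: sharing half of the coordinates.* By Jensen's inequality, $\gamma_\mu(A)^q$ is at most the probability that $w_r=(w_r',w'')\in A$ for all $r\le q$. Here the $w_r'\sim\mathcal N(\mu',I)$ and the single vector $w''\sim\mathcal N(\mu'',I)$ are independent. Fix $w''$. We may assume $\|w''-\mu''\|\le4\sqrt d$.

Let $\mathcal Y$ be the subspace of the second block orthogonal to $w''$ and $\mu''$. Its dimension is at least $d/3$. Let $Y$ be the projection of the inputs onto $\mathcal Y$, and condition on their projection onto $\mathcal Y^\perp$. Then $Y$ remains Gaussian and is independent of all preactivations

$$w_r^\top x_i=(w_r'-\mu')^\top x_i'+\beta_i,\qquad \beta_i=\mu^\top x_i+(w''-\mu'')^\top x_i''.$$

On $\mathcal E$, property (G3) shows that

$$I=\{i:|c_i|\ge\delta/(5\sqrt n),\ |\beta_i|\le C\sqrt{\log(1/\delta)}\}$$

has at least $\delta_1n/2$ elements. From now on we use only this fact and the bounds on the $x_i'$ implied by (G1) and (G2). None of these depends on $Y$.

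Fix $b_1,\dots,b_q\in\mathcal B$ and put $\nu_r=(c_i\varphi(w_r^\top x_i)-b_{ri})_{i\le n}$. If $\|F_c(w_r)-X^\top b_r\|\le2\rho$, then $\|Y^\top\nu_r\|\le2\rho$.

*Step 3: distance to the previous span.* We use a distance-to-span argument, as in Rudelson & Vershynin (2008). For standard Gaussian $g$, consider the vector $\big(\mathbb 1\{g^\top x_i'+\beta_i>0\}\big)_{i\in I}$. Its covariance is $\sum_{j\ge1}D_jG^{\circ j}D_j$. Here $G$ is the Gram matrix of the normalized $x_i'$, and $G^{\circ j}$ is its entrywise power. The matrix $D_j$ is diagonal, with

$$(D_j)_{ii}^2=\frac{e^{-\tau_i^2}\,\mathrm{He}_{j-1}(\tau_i)^2}{2\pi\,j!},\qquad \tau_i=\frac{\beta_i}{\|x_i'\|}.$$

By (G1), $G^{\circ j}$ has least eigenvalue at least $1/2$ for $j\ge2\lceil\alpha\rceil+4$. Keep the first two such terms. Consecutive Hermite polynomials have no common root, so the sum of their squares is bounded below on $\mathbb R$. The covariance therefore has least eigenvalue at least $\delta^C$.

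Let $\mathcal U\subseteq\mathbb R^I$ be an affine subspace of dimension less than $q$. Since $|I|-q\ge\delta_1n/4$, the root mean square distance of our vector from $\mathcal U$ is at least $4\delta^{C_0}\sqrt n$, for some $C_0=C_0(\alpha)$. We will take $C_1\ge C_0$.

Replacing the step function by $\varphi$ changes this quantity by at most $C\sqrt{n/\omega}$. After the replacement, the distance is a $C\omega\sqrt{n\log d/d}$-Lipschitz function of $g$. By the Gaussian Poincaré inequality its mean is at least $2\delta^{C_0}\sqrt n$. By Gaussian concentration it is at least $\delta^{C_0}\sqrt n$, except with probability $e^{-d\omega^{-3}}$.

Restrict the vectors $\nu_r$ to $I$ and divide their coordinates by $c_i$. Conditionally on the previous neurons, we obtain

$$\mathrm{dist}\big(\nu_r,\mathrm{span}(\nu_1,\dots,\nu_{r-1})\big)\ge\delta^{C_0+1}/5 \tag{7}$$

except with probability $e^{-d\omega^{-3}}$.

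*Step 4: using $Y$.* Suppose Eq. 7 holds. Given $w_1,\dots,w_r$ and the earlier $Y^\top\nu_l$, the vector $Y^\top\nu_r$ is an isotropic Gaussian in $\mathcal Y$. Its coordinate variance is at least $\delta^{2C_0+2}/(25d)$. So it lies in $B(0,2\rho)$ with probability at most $e^{-d}$, if $C_1$ is large enough.

Conditioning successively on $r=1,\dots,q$ and summing over the $b_r$ bounds the left side of Eq. 6 by $(2|\mathcal B|e^{-d\omega^{-3}})^q$. This proves Eq. 6.

*Step 5: uniformity.* By Markov's inequality, $\mathcal E$ and $\gamma_\mu(A)>e^{-d\omega^{-3}/4}$ occur together with probability at most $e^{-n\omega/4}$. Take a union bound over $\mathcal N$ and a $1$-net of the centers, which has at most $d^{Cd}$ points.

Moving a center to its net point changes each $\mu^\top x_i$ by at most $2$. It changes the density on $B(\mu,3\sqrt d)$ by a factor at most $e^{4\sqrt d}$. The enlarged bounds and $d\ge\omega^{100}$ absorb these changes. ∎

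Call $w$ *unsafe for $c$* if some $z\in B(w,\varepsilon\sqrt d)$ has $\mathrm{dist}_s(F_c(z))\le\rho/4$.

**Lemma 3.** *Suppose $\mathcal G$ and the conclusion of Lemma 2 hold. For every live $(c,\mu)$ with $c\in\mathcal N$, the unsafe points have $\gamma_\mu$-measure at most $e^{-\theta d/2}$.*

*Proof.* Put $R=\delta^{-\alpha}+3\le\omega^{1/100}$ and $K=\lceil30R\omega^7\rceil$. Let $P$ be the degree-$K$ Taylor polynomial of $\varphi$ at zero. By Eq. 4, $|P-\varphi|\le Ce^{-K}$ on $[-2R\omega^6,2R\omega^6]$. Define $F_c^P$ by replacing $\varphi$ with $P$.

If $\|z\|\le R\sqrt d$, then by (G2) fewer than $s$ values $z^\top x_i$ lie outside this interval. Consequently

$$\mathrm{dist}_s\big(F_c(z)-F^P_c(z)\big)\le\rho/12. \tag{8}$$

For $|E|\le2s$, let

$$Q_E(z)=(3/\rho)^2\,\mathrm{dist}\big(F_c^P(z),\mathrm{span}\{x_i:i\in E\}\big)^2 .$$

This is a polynomial of degree at most $2K$, whose Hessian has norm at most $d^{CK}$ on $B(\mu,3\sqrt d)$.

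By Eq. 8, each unsafe $w\in B(\mu,2\sqrt d)$ is within $\varepsilon\sqrt d$ of some set $\{Q_E\le1\}$. Also by Eq. 8, $Q_E(z)\le2$ implies $\mathrm{dist}_{3s}(F_c(z))\le\rho$ for $z\in B(\mu,3\sqrt d)$. Lemmas 1 and 2 bound the unsafe measure by

$$e^{-d/2}+(n+1)^{2s}\big(e^{-\theta d}+d^{CK\theta d}e^{-d\omega^{-3}/5}\big).$$

Lemma 1 applies because $K\varepsilon\theta^{-3/2}\le CR\omega^{-1/2}$. Finally, $s\log n\le Cd\omega^{-12}\log d$ and $K\theta\log d\le CR\omega^{-4}\log d$. The displayed bound is therefore at most $e^{-\theta d/2}$. ∎

### A.4 THE HIGH-FREQUENCY PART

Call row $r$ *near* if $\|w_r-w_r(0)\|\le\varepsilon\sqrt d$. Define

$$E_r=\{i:|(w_r-w_r(0))^\top x_i|>1/\omega\},\qquad \psi_{ri}=S_{ri}-\varphi(w_r^\top x_i).$$

For a near row, (G2) gives $|E_r|<s$.

**Lemma 4.** *Outside an event of probability $d^{-2}$, the following holds under $\mathcal G$ and Condition 1. Let $W$ be arbitrary, $S$ compatible, and $\|c\|\le2$. Let $\|v_r\|\le1$, with $v_r=0$ unless row $r$ is near, and $v_r\perp x_i$ for $i\in E_r$. Then*

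$$\Big|\frac1m\sum_{r,i}c_i\psi_{ri}\,v_r^\top x_i\Big|\le\omega^{-1/5}.$$

*Proof.* Rows with $v_r=0$ may be reset to their initial values, so assume all rows are near. Let $p=2\lceil2\log n\rceil$. Call a family $(w_r,v_r)_{r\in G}$ *admissible* if $\|w_r\|\le d$, $\|v_r\|\le1$, and any $p$ or fewer of the $w_r$ have least singular value at least $\sqrt d/2$.

*Step 1: the initialization.* Project at most $p$ initial rows orthogonally to their centers. The result is a standard Gaussian matrix in dimension at least $d-p$. Its least singular value is at least $0.8\sqrt d$, except with probability $e^{-d/200}$. Take a union bound over these sets of rows, and also require $\|g_r\|\le2\sqrt d$ for all $r$. Since $\varepsilon\sqrt p\le0.3$, every family in the lemma is then admissible.

Put $\bar\psi_{ri}=C(1+\omega|w_r(0)^\top x_i|)^{-2}$. By Eq. 4, $|\psi_{ri}|\le\bar\psi_{ri}$ for $i\notin E_r$. Given the inputs and centers, $w_r(0)^\top x_i$ has density at most $1$. Hoeffding's inequality and $m\ge\omega^{100}$ give, with high probability,

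$$\frac1m\sum_r\bar\psi_{ri}^2\le C/\omega\quad\text{for all }i. \tag{9}$$

*Step 2: moments for a fixed family.* Fix an admissible family with at most $q$ rows, where $\sqrt\omega\le q\le2m$. For standard Gaussian $g$, put $Z_r=\psi(w_r^\top g/\sqrt d)\,v_r^\top g$. Expand $\mathbb E(\sum_rZ_r)^p$.

Suppose an index $r$ occurs exactly once in a term. Let $z$ be the coordinate of $g$ along the component of $w_r$ orthogonal to the other rows in that term. Only one factor $\psi$ depends on $z$, and it has the form $\psi(\lambda z+\beta)$ with $\lambda\ge1/2$. Cramér's inequality for Hermite polynomials gives

$$|\mathbb Ez^je^{\mathrm i\tau z}|=|\mathrm{He}_j(\tau)|e^{-\tau^2/2}\le2\sqrt{j!}\,e^{-\tau^2/4}.$$

Parseval's identity and Eq. 4 then give $|\mathbb Ez^j\psi(\lambda z+\beta)|\le C\sqrt{j!}\,e^{-\omega^2/16}$. Expanding the linear factors in $z$ bounds the term by $(Cp)^pe^{-\omega^2/16}$. There are at most $q^p$ such terms, and their total is at most $1$.

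Every other term has $j\le p/2$ distinct indices. Their preactivations have joint density at most $1$, and $\int\psi^2\le C/\omega$. By Cauchy–Schwarz, the term is at most $(C\sqrt p)^p\omega^{-j/2}$. There are at most $q^jp^p$ such terms for each $j$. As $q\ge\sqrt\omega$,

$$\Big\|\sum_rZ_r\Big\|_{L^p}\le Cp^{3/2}\omega^{-1/4}\sqrt q. \tag{10}$$

*Step 3: all families at once.* Put $\xi_{G,i}=\sum_{r\in G}\psi_{ri}v_r^\top x_i$ and $\zeta=C\omega^{-1/4}\log^{3/2}d$. We claim that, with high probability, every $q$ as above and every admissible family with at most $q$ rows satisfy

$$\#\{i:|\xi_{G,i}|>\zeta\sqrt{q/d}\}\le C_3qd. \tag{11}$$

Choose a $d^{-C}$-net within the admissible families, of size at most $d^{Cqd}$. For a net point, call $x$ exceptional if

$$\Big|\sum_r\psi(w_r^\top x)v_r^\top x\Big|>\frac\zeta2\sqrt{q/d}\qquad\text{or}\qquad\min_r|w_r^\top x|\le(nm)^{-3}.$$

By Eq. 10 and the density bound, this has probability at most $n^{-2}$. Thus $C_3qd$ or more inputs are exceptional with probability at most $n^{-C_3qd}$. For large $C_3$, this permits a union bound over the net and over $q$.

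At a nonexceptional input, passing from the net point to a nearby family changes no activation. Moreover, $\psi$ is $C\omega$-Lipschitz on each side of zero. This proves Eq. 11 for all compatible $S$.

*Step 4: splitting the neurons.* Arrange the neurons in a dyadic tree of blocks. A block of nominal size $q$, a power of two, has at most $q$ rows. The root has $q\in[m,2m)$ and the leaves have $q\in[\sqrt\omega,2\sqrt\omega)$.

Let $I(\text{root})=[n]$. For each child $G'$ of a block $G$ of nominal size $q$, let

$$I(G')=\{i\in I(G):|\xi_{G,i}|>\zeta\sqrt{q/d}\}.$$

By Eq. 11 and $n\le md$, every block has $|I(G)|\le2C_3qd$. Cauchy–Schwarz gives

$$\Big|\sum_{i\in I(G)}c_i\xi_{G,i}\Big|\le C\zeta q+\sum_{G'}\Big|\sum_{i\in I(G')}c_i\xi_{G',i}\Big|.$$

The first terms on the right total at most $C\zeta m\log d$ over the tree.

At a leaf, (G2) gives $\|X_{I(G)}\|_{\rm op}\le C\omega^{1/4}\sqrt{\log d}$. Since $v_r^\top x_i=0$ on $E_r$, Eq. 9 bounds the total over the leaves by

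$$C\omega^{1/4}\sqrt{\log d}\sum_r\Big(\sum_ic_i^2\bar\psi_{ri}^2\Big)^{1/2}\le Cm\omega^{-1/4}\sqrt{\log d}.$$

The whole sum is at most $Cm\omega^{-1/4}\log^{5/2}d\le m\omega^{-1/5}$. ∎

### A.5 COMPLETING THE PROOF

Condition on the inputs and centers, and fix $c\in\mathcal N$. Count the rows for which $(c,\mu_r)$ is live and $w_r(0)$ is unsafe. By Lemma 3, the count reaches $\delta_1m/4$ with probability at most

$$2^me^{-\theta\delta_1md/8}\le e^{-n\omega}.$$

Exclude this for all $c\in\mathcal N$. Together with the earlier exceptions, the failure probability is at most $1/d$.

Now take a unit vector $c^*$ with $\|c^*\|_1\ge\delta\sqrt n$. By Cauchy–Schwarz, at least $\delta^2n/4$ of its coordinates have magnitude at least $\delta/(2\sqrt n)$. Let $c\in\mathcal N$ approximate $(c_i^*/\|x_i\|)_i$, which accounts for the rescaled inputs.

By Condition 2, at least $2\delta_1mn$ pairs $(r,i)$ satisfy Eq. 5 with $\mu=\mu_r$. Hence $(c,\mu_r)$ is live for at least $\delta_1m$ rows.

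Suppose $\|W-W(0)\|\le\frac12\varepsilon\sqrt{\delta_1md}$. At most $\delta_1m/4$ rows fail to be near. So at least $\delta_1m/2$ rows are near and start at a safe point. For each of these, choose a unit $v_r$ orthogonal to $\{x_i:i\in E_r\}$ with $v_r^\top F_c(w_r)\ge\rho/4$. Put $v_r=0$ for the other rows.

By Cauchy–Schwarz and Lemma 4, the original Gram matrix satisfies

$$\sqrt{c^{*\top}Hc^*}\ \ge\ \frac1m\sum_{r,i}c_iS_{ri}\,v_r^\top x_i-\frac{2\sqrt n}{(n\omega)^2}\ \ge\ \frac{\delta_1\rho}{8}-2\omega^{-1/5}\ \ge\ \frac{\delta_1\rho}{10}.$$

This proves Theorem 3.1. ∎

## B PROOFS OF THEOREMS 2.1 AND 3.2 AND PROPOSITION 3.1

*Proof of Theorem 3.2.* Let $C_*$ be the constant of Theorem 3.1, and put $e(t)=y-u(t)$. An absolutely continuous function has derivative zero almost everywhere on its zero set. Therefore $\frac d{dt}\sigma(w_r^\top x_i)=S_{ri}\dot w_r^\top x_i$ for almost every $t$, and

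$$-\dot L=\|\dot W\|^2=e^\top He,\qquad \|W(t)-W(0)\|^2\le t\|e(0)\|^2/2. \tag{12}$$

For $C\ge2C_*+2$, the flow stays in the ball of Theorem 3.1 until time $T_*$.

Suppose Eq. 3 fails at a time $t\le T_*$. Since $\|e(t)\|\le\|e(0)\|$, we have both $\|e(t)\|_1\ge\delta\sqrt n\|e(t)\|$ and $\|e(t)\|\ge\delta\|e(0)\|$. Hence $-\dot L\ge\delta^{C_*+2}\|e(0)\|^2$ at almost every such time. These times have measure at most $\delta^{-C_*-2}/2$.

For GD, put $T=2\delta^{-C}$. The set-valued field in Eq. 1 has compact convex values, closed graph and linear growth. For such a field, every sequence of Euler polygons with $\eta\to0$ has a subsequence converging uniformly on $[0,T]$ to a solution (Aubin & Cellina, 1984). If the GD claim failed along such a sequence, the limit would violate Eq. 3 throughout $[0,T]$, a contradiction. ∎

Theorem 2.1 is the case $\mu_r=0$.

*Proof of Proposition 3.1.* Condition 1 is immediate. By the spherical tail bound and the VC inequality, every unit $v$ has at most $\delta^2n/16$ indices with

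$$\sqrt d\,|v^\top x_i|>\sqrt{2\log(64/\delta^2)}.$$

This threshold is at most $4\sqrt{\log(1/\delta)}$. By double counting, at most $\delta^2n/8$ inputs violate the bound in Condition 2 for more than half of the neurons. ∎

## C PROOF OF THEOREM 2.2

Inputs again have unit norm. Write $f_0=f_{W(0)}$, and use $\langle\cdot,\cdot\rangle$ for the population inner product.

**Lemma 5.** *Fix $W(0)$, the signs, a function $\zeta\in L^2$ and $D>0$. For independent uniform signs $\epsilon_i$,*

$$\mathbb E\sup_{\|W-W(0)\|\le D}\Big|\frac1n\sum_i\epsilon_i\zeta(x_i)(f_W-f_0)(x_i)\Big|\le\frac{CD\|\zeta\|_{L^2}}{\sqrt n}.$$

*Proof.* Condition on the inputs, and put $N^2=\sum_i\zeta(x_i)^2$ and

$$Z_r(b)=\sup_{\|v\|\le b}\Big|\sum_i\epsilon_i\zeta(x_i)\big[\sigma((w_r(0)+v)^\top x_i)-\sigma(w_r(0)^\top x_i)\big]\Big|.$$

Coordinatewise contractions fixing zero increase the $L^4$ norm of a Rademacher supremum by at most a factor $2$ (Ledoux & Talagrand, 1991, Theorem 4.12). Thus $\|Z_r(b)\|_{L^4}\le CbN$.

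Let $b_0=D/\sqrt m$ and $Y_r=\sum_{j\ge0}2^{-3j/2}Z_r(2^jb_0)$. Then $\|Y_r\|_{L^4}\le Cb_0N$ and $Z_r(b)\le3(1+b/b_0)^{3/2}Y_r$. If $\sum_rb_r^2\le D^2$, Hölder's inequality gives

$$\frac1{\sqrt m}\sum_rZ_r(b_r)\le Cm^{1/4}\Big(\sum_rY_r^4\Big)^{1/4}.$$

The right side has expectation at most $CDN$. Divide by $n$ and average over the inputs. ∎

*Proof of (a).* Let $K=4\lceil\alpha\rceil+4$, and let $h_K$ be the orthonormal Hermite polynomial of degree $K$. Since $K$ is even, its Gaussian inner product $\lambda$ with $\sigma$ is nonzero. Choose the sign of $h_K$ so that $\lambda>0$.

With $e_r=w_r(0)/\|w_r(0)\|$ and an independent $\chi\sim\chi_d$, define

$$g_r(x)=\mathbb E_\chi\Big[\frac{\chi}{\sqrt d}\,h_K(\chi\,e_r^\top x)\Big],\qquad g=\frac1{\sqrt m}\sum_ra_rg_r .$$

Khintchine's and Jensen's inequalities give $\mathbb Eg^{2p}\le C_p$ for each fixed $p$, where the expectation includes the initialization. Since $\chi x$ is standard Gaussian, for $\hat w=w/\|w\|$ we have

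$$\langle\sigma(w^\top\cdot),g_r\rangle=\lambda\frac{\|w\|}{\sqrt d}(\hat w^\top e_r)^K .$$

With high probability, all $\|w_r(0)\|/(\kappa\sqrt d)$ lie in $[0.9,1.1]$, and $|e_r^\top e_l|\le C\sqrt{\log d/d}$ for $r\ne l$. The Gram matrices of the $e_r^{\otimes K/2}$ and of the $e_r^{\otimes K}$ then have norm at most $1.01$. In particular, $\sum_l(v^\top e_l)^K\le1.01$ for every unit $v$. Therefore

$$\langle f_W,g\rangle\ge\frac\lambda m\sum_r\frac{\|w_r\|}{\sqrt d}\big(2(\hat w_r^\top e_r)^K-1.01\big).$$

Put $b_r=\|w_r-w_r(0)\|/(\kappa\sqrt d)$. The $r$-th summand is at least $\kappa/2$ when $b_r$ is below a small constant. It is always at least $-1.01\kappa(1.1+b_r)$. So it is at least $\kappa(1/2-Cb_r^2)$ in every case.

Bessel's inequality, applied to $\chi y/\sqrt d$, gives $\mathbb E_a\langle y,g\rangle^2\le1.01\,\mathbb Ey^2/m$. Hence, with probability at least $0.99$,

$$\langle f_W-y,g\rangle\ge\lambda\kappa/4\quad\text{whenever }\|W-W(0)\|\le c\kappa\sqrt{md}. \tag{13}$$

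By Markov's inequality, $\|g\|_{L^2}\le C$ and $\|y-u(0)\|^2\le C\kappa^2n$ with probability at least $0.99$. Cauchy–Schwarz and Eq. 12 now give (a). ∎

*Proof of (b).* Let $C_*$ now denote the constant of Theorem 2.1. Let $\delta$ be a small constant, chosen last. Put $T=2\delta^{-C_*}$ and $\zeta=g\,\mathbb 1\{|g|>\delta^{-1/2}\}$. With $p=\lceil C_*\rceil+2$,

$$T\,\mathbb E\zeta^2\le T\delta^p\,\mathbb Eg^{2p+2}\le C\delta^2 .$$

By Markov's inequality, symmetrization and Lemma 5, the following hold with probability at least $0.95$, with constants independent of $\delta$.

- The empirical and population $L^2$ norms of $f_0-y$ are at most $C\kappa$.
- Both norms of $\zeta$ are at most $C\delta$.
- The empirical and population means of $\zeta(f_W-f_0)$ differ by at most $C\kappa\delta$, uniformly over $\|W-W(0)\|\le C\kappa\sqrt{Tn}$.

For large enough constants in the hypotheses of (b), Eq. 2 holds, $T\le T_*$, and this ball lies inside the ball of Eq. 13. Theorem 2.1 supplies a time $t\le T$ with training error at most $C\kappa\delta$.

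By Eq. 12, $W=W(t)$ lies in the ball, and $f_W-f_0$ has empirical norm at most $C\kappa$. It follows that $|\langle f_W-y,\zeta\rangle|\le C\kappa\delta$. Then Eq. 13 gives

$$\lambda\kappa/4\le\delta^{-1/2}\,\mathbb E|f_W-y|+C\kappa\delta .$$

Thus $\mathrm{gap}(W)\ge\kappa(\lambda\sqrt\delta/4-C\delta)$, which is at least $c\kappa$ for a small constant $\delta$. ∎

*Proof of (c).* Chebyshev's inequality gives $|\mathrm{gap}(W(0))|\le C\kappa/\sqrt n$ with probability at least $0.99$. By symmetrization, contraction and Lemma 5 with $\zeta=1$, the supremum of $|\mathrm{gap}(W)-\mathrm{gap}(W(0))|$ over the ball has expectation at most $C\kappa\sqrt{md/n}$. Markov's inequality gives the first claim.

If $y\equiv0$, then Eq. 1 gives $\frac d{dt}\|W\|^2=-2\|u\|^2\le0$. So $\|W(t)-W(0)\|\le2\|W(0)\|$ for all $t$, and $\|W(0)\|\le2\kappa\sqrt{md}$ with high probability. ∎
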